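\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\begin{document}

\title{A Reciprocal Sum Maximization Problem: Sum-Free Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erd\H{o}s asked how large the reciprocal sum of a sequence of positive integers can be if no term is a sum of distinct earlier terms. When the first term $x$ is large, we determine the answer to within $o(1/x)$. The excess over Levine's limit $\log 2$ is asymptotic to $(2\log x)/(3x)$, and every nearly optimal sequence starts with the same two blocks, separated by long gaps. For the unrestricted problem, we prove that Erd\H{o}s' constant is computable and raise its lower bound.
\end{abstract}

\section{Problem}

Call a set $A$ of positive integers \textit{sum-free} if none of its elements is a sum of two or more distinct smaller elements. Given a positive integer $x$, the problem is to maximize
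\[
\rho(A)=\sum_{a\in A}\frac1a
\]
over all sum-free $A\subseteq[x,\infty)$. Let $\lambda(x)$ be the supremum, so that $\lambda=\lambda(1)$ is Erd\H{o}s' reciprocal sum constant. Let $\gamma$ denote Euler's constant.

\medskip\noindent\textbf{Theorem.}
\begin{enumerate}
\item[(i)] As $x\to\infty$,
\[
\lambda(x)=\log 2+\frac{2}{3x}\left(\log x-\log\log x+\gamma+\log\frac34+\frac18+o(1)\right).
\]
\item[(ii)] Let $A=A_x$ be sum-free with least element $x$ and $\rho(A)=\lambda(x)-o(1/x)$. For large $x$, the set $A$ begins with $x,x+1,\ldots,2x$. Next comes a block of $(\frac34+o(1))x^2/\log x$ elements, which
\[
\text{starts at }\left(\tfrac32+o(1)\right)x^2\quad\text{and ends at }\left(\tfrac98+o(1)\right)\frac{x^3}{\log x}.
\]
Every later element is at least $(\frac{27}{64}-o(1))x^5/\log^2x$.
\item[(iii)] There is an algorithm which, given $x$ and a rational $\varepsilon>0$, returns an $N$ such that some sum-free subset of $[x,N]$ has reciprocal sum greater than $\lambda(x)-\varepsilon$. In particular, $\lambda$ is a computable number.
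\item[(iv)] $\lambda>2.0665$.
\end{enumerate}

\noindent\textbf{Remark.} Erd\H{o}s \cite{Er} proved that $\lambda<103$. Levine and O'Sullivan \cite{LOS} obtained $\lambda<4$. They singled out, as the primary problem, finding $\lambda$ and describing the extremal sets. The best earlier bounds known to us are $2.0654<\lambda<2.8570$; see \cite{Ab,Ch,Ya}. Erd\H{o}s also conjectured that $\lambda(x)\to\log2$, and Levine \cite{Le} proved this with error $O(x^{-1/3})$. Parts (i) and (ii) answer both halves of the Levine--O'Sullivan problem asymptotically when the first term is large.

\medskip\noindent\textbf{Remark.} Finch \cite{Fi} studied the relaxation of this problem to a polyhedron cut out by the inequalities of \cite{LOS}. Its distinguished vertex $(1,2,4,6,9,\ldots)$ is not sum-free. Here we maximize over the sum-free sets themselves. Their tails are not uniformly small: the set $\{y,\ldots,2y\}$ has reciprocal sum above $\log2$ for every $y$. So (iii) does not follow by truncation.

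\section{Solution}

Write $\Sigma(G)$ for the set of sums of finite subsets of $G$, including $0$. A set of integers is said to contain an interval if it contains every integer in that interval. Throughout, $\ell=\log x$. We show that:
\begin{enumerate}
\item[(a)] explicit sets give the lower bound in (i), and also (iv)
\item[(b)] a set with least element $x$ and $\rho(A)\ge\log2$ contains almost all of $[x,2x]$, and its later elements form widely spaced clusters
\item[(c)] each large early cluster limits how far the clusters can continue
\item[(d)] this limit implies the upper bound in (i), and also (ii)
\item[(e)] a remote part of a sum-free set can be moved into a bounded range at small cost, which gives (iii).
\end{enumerate}

\subsection{Proof of (a)}

Put $K=\lfloor 3x/(4\ell)\rfloor$ and $m=\frac32x(x+1)+2xK$, and let
\[
A=\{x,\ldots,2x\}\cup\{jm+r:\ 1\le j\le K,\ x\le r<2x\}.
\]
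The first block is sum-free. Suppose that $jm+r$ is a sum of at least two distinct elements. At most $K$ of them lie in the second block, so their remainders modulo $m$ add up to less than $m$. These remainders therefore add up to $r<2x$. This is impossible, as each is at least $x$. Hence $A$ is sum-free. Now
\begin{equation}\label{first}
\sum_{n=x}^{2x}\frac1n=\log2+\frac3{4x}+O(x^{-2}),
\end{equation}
while the second block contributes
\[
\frac xm\sum_{j=1}^K\frac1j+O(x^{-2})=\frac2{3x}\left(\ell-\log\ell+\gamma+\log\frac34-1+o(1)\right).
\]
The total is the right side of (i).

For (iv), take $1,2,4,8$ and the numbers $24n+1$ with $n=2240J+j$, where
\[
J=0,\ \ 1\le j\le55\qquad\text{or}\qquad 1\le J\le16,\ \ 9\le j\le54.
\]
Suppose that $24n+1$ is a sum of $r$ distinct smaller elements $24n_i+1$ and some $\sigma\in[0,15]$. Then $r+\sigma=24u+1$ with $u\ge1$, so $r\ge10$ and $n=\sum n_i+u$. Write $n_i=2240J_i+j_i$. Clearly $\sum J_i\le J$.

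If $\sum J_i=J$, then $j=\sum j_i+u$. Ten of the $j_i$ total at least $55$ if $J=0$, and at least $1+\cdots+8+9+9=54$ otherwise. In both cases $j$ is too large.

If $\sum J_i<J$, then $\sum J_i\le15$, so $r\le70$ and $u\le3$. A summand with $J_i\ge2$ has $j_i\le27J_i$, and therefore
\[
\sum j_i\le(1+\cdots+55)+(40+\cdots+54)=2245.
\]
This contradicts $\sum j_i+u\ge2240+j\ge2249$.

The set is thus sum-free. By convexity in $j$, its reciprocal sum is at least
\[
\frac{15}8+\sum_{j=1}^{55}\frac1{24j+1}+\sum_{J=1}^{16}\frac{46}{53760J+757}>1.875+0.18865+0.00287>2.0665.
\]

\subsection{Two Tools}

The first tool is Erd\H{o}s' packing argument \cite{Er}. Let $c_1,\ldots,c_k$ be distinct elements of a sum-free set $A$, and put $s_i=c_1+\cdots+c_i$. The translates of $A\setminus\{c_1,\ldots,c_k\}$ by $0,s_1,\ldots,s_k$ are pairwise disjoint. Consequently, if $A$ has $k$ elements not exceeding $X$, then
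\begin{equation}\label{pack}
|A\cap(a,a+t]|\le X+t/k\qquad\text{for all }a\ge X,\ t>0.
\end{equation}
An \textit{octave} is an interval $(2^j,2^{j+1}]$. It is \textit{$\varepsilon$-heavy} if the elements of $A$ in it have reciprocal sum at least $\varepsilon$.

\medskip\noindent\textbf{Lemma One.} Let $A$ be sum-free and $0<\varepsilon\le1/2$. There is an integer $y\ge4/\varepsilon^2$ such that all $\varepsilon$-heavy octaves lie in $(0,8/\varepsilon^2]\cup(y,8y/\varepsilon]$. The other octaves contribute $O(\varepsilon\log(1/\varepsilon))$ to $\rho(A)$, with an effective absolute constant.

\medskip\noindent\textbf{Proof of Lemma One.} Let $(y,2y]$ be the first heavy octave with $y\ge4/\varepsilon^2$; if there is none, any $y$ will do. It contains at least $4/\varepsilon$ elements. By (\ref{pack}), an octave $(t,2t]$ with $t\ge4y/\varepsilon$ contributes at most $2y/t+\varepsilon/4<\varepsilon$. This proves the first statement, and shows that there are $O(\log(1/\varepsilon))$ heavy octaves. Applying this count with $\varepsilon/2,\varepsilon/4,\ldots$ and summing gives the second statement. QED.

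\medskip The second tool lengthens an interval of subset sums. A \textit{switch} is a pair $(X,X')$ of disjoint finite sets. Its \textit{cost} $c$ is the sum of $X$, and its \textit{step} $d$ is the sum of $X'$ minus $c$. If $G$ is disjoint from $X\cup X'$ and $0\le d\le m$, then
\begin{equation}\label{switch}
\Sigma(G)\supseteq[P,P+m]\quad\Longrightarrow\quad\Sigma(G\cup X\cup X')\supseteq[P+c,\,P+c+m+d].
\end{equation}
Adjoining a single element is the case $X=\emptyset$.

\subsection{Proof of (b)}

Until the end of Section 2.5, $x$ is large and $A$ is sum-free with least element $x$ and $\rho(A)\ge\log2$. It suffices to prove the upper bound in (i) for such sets, since the right side of (i), without its error term, eventually decreases and exceeds $\log2$. Put
\[
F=A\cap[x,2x],\quad L=3x,\quad T=\tfrac32x^2-x^{19/10},\quad\alpha=x+x^{9/10},\quad\delta=\alpha/T.
\]
Let $E$ be the number of integers of $[x,2x]$ missing from $A$.

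\medskip\noindent\textbf{Lemma Two.} $E=O(x^{4/5})$, and $\Sigma(F)$ contains $[2x+2E+3,\,T]$.

\medskip\noindent\textbf{Proof of Lemma Two.} Let $k=\lfloor\sqrt x\rfloor$. The first $k$ elements of $A$ contribute at most $x^{-1/2}$. Let $X$ be the $k$th element, and let $b_1<b_2<\cdots$ be the elements after it. By (\ref{pack}), $b_{X+j}\ge X+kj$, so the terms $b_{X+j}$ with $1\le j\le X$ contribute $O((\log k)/k)$. The terms with $j>X$ lie in octaves $(t,2t]$ with $t\ge kX/2$. By (\ref{pack}), each such octave contributes at most $3/k$, and by Lemma One their total is $O((\log k)/k)$.

If $D$ integers of $(X,2X]$ are missing from $A$, it follows that
\[
\log2-O(x^{-1/2}\ell)\le\sum_{i\le X}\frac1{b_i}\le\sum_{n=X+1}^{2X-D}\frac1n+\sum_{n=2X+1}^{2X+D}\frac1n\le\log2-\frac{D^2}{6X^2}.
\]
Thus $D=O(Xx^{-1/5})$. None of the $X-x$ pairs $\{n,n+x\}$ in $(X,2X]$ lies in $A$, so $D\ge(X-x)/2$. Hence $X=x+O(x^{4/5})$ and $E=O(x^{4/5})$.

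Each $n\in[2x+2E+3,\,3.9x]$ is the sum of more than $E$ disjoint pairs from $[x,2x]$, so it lies in $\Sigma(F)$. For $n\in[2.1x,3.9x]$ there are at least $x/20-1$ such pairs. Given $n\in[3.9x,x\ell^2]$, we can therefore subtract distinct elements of $F\cap[x,1.5x]$ until the remainder is in $[2.1x,3.9x]$, and finish with an unused pair.

Finally, choose $J$ with $x/4<2^J\le x/2$. Greedily select disjoint pairs in $F$ with differences $1,2,4,\ldots,2^J$, and eight more with difference $2^J$. Their subset sums contain an interval of length $2x$ starting at $O(x\ell)$. Adjoin the other elements of $F$ by (\ref{switch}). The interval then reaches $\frac32x^2-O(x^{9/5})>T$. QED.

\medskip So $A$ has no element in $[2x+2E+3,T]$. If $n\in A$ lies between $2x$ and $2x+2E+3$, then $n-x\notin A$. Comparing term by term,
\begin{equation}\label{block}
\rho(A\cap[1,T])\le\sum_{n=x}^{2x}\frac1n,
\end{equation}
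with a loss of at least $1/(3x)$ unless $A\cap[1,T]=\{x,\ldots,2x\}$.

Let $B=A\cap(T,\infty)$. Since $\Sigma(F)\supseteq[L,T]$,
\begin{equation}\label{forbid}
b-s\notin[L,T]\qquad\text{for all }b\in B,\ s\in\Sigma(B).
\end{equation}
Thus $B$ splits into \textit{clusters} $C_1,C_2,\ldots$ of diameter less than $L$, at mutual distances greater than $T$. No positive difference of two elements of $B$ lies in $\Sigma(F)$, so $|C_i|\le x+3E+2\le\alpha$. Call $p_i=\min C_i$ the \textit{position} of $C_i$. Define the \textit{weight} of a set $I$ by
\[
w(I)=\sum_{p_i\in I}\frac{|C_i|}{p_i}.
\]
The spacing of the positions gives
\begin{equation}\label{weight}
w((a,b])\le\delta\left(\log\frac ba+\frac Ta\right)\qquad\text{for }T\le a<b.
\end{equation}
In view of (\ref{first}), (\ref{block}) and $\delta=\frac2{3x}(1+O(x^{-1/10}))$, the upper bound in (i) reduces to
\begin{equation}\label{goal}
\rho(B)\le\delta\left(\ell-\log\ell+\gamma+\log\tfrac34-1+o(1)\right).
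\end{equation}

\subsection{Proof of (c)}

The idea is that clusters spaced about $(1+\theta)T$ apart must stop once the subset sums contain an interval of that length. Early clusters supply switches that stretch $[L,T]$ to this length. We first locate $\theta$ and the stopping point.

We may assume that $\rho(B)\ge\delta(\ell-2\log\ell)$. Lemma One with $\varepsilon=\delta/\ell^2$ gives $y\ge T\ell^4$ such that
\begin{equation}\label{carrier}
\rho(B)\le w(U)+o(\delta),\qquad U=(T,T\ell^5]\cup(y/2,\,yx\ell^3].
\end{equation}
Let $W=\ell^{20}$, and let $Z$ be the largest position not exceeding $yxW$. By (\ref{weight}) and (\ref{carrier}),
\begin{equation}\label{Zlarge}
Z\ge yx\ell^{-8}.
\end{equation}

Fix a small $\eta>0$. Error terms refer to $x\to\infty$ and may depend on $\eta$, except that the constant in $O(\eta)$ is absolute. Let $Y_1=yW^2$, and let $Y_2$ be the largest number $Y_1\eta^{-n}$, with $n$ an integer, not exceeding $yx/W$. Then $\log(Y_2/Y_1)=\ell-O(\log\ell)$. The part of $U$ outside $(Y_1,Y_2]$ has weight $O(\delta\log\ell)$.

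Divide $(Y_1,Y_2]$ into $n$ windows of the form $(\eta t,t]$. Let $J=(\eta t,t]$ be a window of largest weight, and define $\theta$ by
\begin{equation}\label{theta}
w(J)=\delta(1-\theta+\ell^{-2})\log(1/\eta).
\end{equation}
Averaging gives $\theta=O((\log\ell)/\ell)$. Since $T/t\le\ell^{-40}$, inequality (\ref{weight}) gives $\theta\ge\ell^{-2}/2$. By the choice of $J$,
\begin{equation}\label{core}
w((Y_1,Y_2])\le\delta\left(\log(Y_2/Y_1)-\theta\ell+o(1)\right).
\end{equation}
Also $t\le yx/W=o(Z)$ by (\ref{Zlarge}).

We need three facts about $J$. Put $\omega=\ell^{-2/3}$, so that $\theta=o(\omega)$. Let $\varphi$ equal $|C_i|/\alpha$ on $[p_i,p_i+T)$ for each $i$, and $0$ elsewhere. Then $0\le\varphi\le1$ and $\int_J\varphi(v)\,dv/v=w(J)/\delta+O(T/t)$. Hence
\begin{equation}\label{phi}
\int_J(1-\varphi(v))\,dv=O(\theta t).
\end{equation}
\begin{enumerate}
\item[1.] Let $B^*$ be the union of the clusters in $J$ with at least $x/2$ elements. Every interval $I\subseteq J$ contains $\delta|I|-o(\delta t)$ or more elements of $B^*$. This follows from (\ref{phi}), since $\varphi\le1-\varphi$ on the intervals of the smaller clusters.
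\item[2.] Call $[p_i,p_{i+1})$ \textit{regular} if $|C_i|\ge x/2$ and $p_{i+1}-p_i\le(1+\omega)T$. On any other such interval, the mean of $1-\varphi$ is at least $\omega/2$. So the regular intervals cover all but $o(t)$ of $J$.
\item[3.] At least seven of the gaps between consecutive positions in $J$ are at most $T/(1-\theta)$. Otherwise $w(J)\le\delta(1-\theta)\log(1/\eta)+7\alpha/(\eta t)$, contrary to (\ref{theta}).
\end{enumerate}
Call a cluster \textit{large} if it has at least $x\ell^{-1/2}$ elements.

\medskip\noindent\textbf{Lemma Three.} If a large cluster $C$ has $\beta x$ elements and position $u\le yW$, then
\[
(1+\beta)\,xZ\le(1+O(\eta))\,\theta Tu.
\]
Moreover, $\Sigma(A\cap[1,t+L])$ then contains an interval of length $2yxW$ whose left end is at most $yxW$.

\medskip\noindent\textbf{Proof of Lemma Three.} We find one efficient switch, copy it many times, and then expand the resulting interval.

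\smallskip\textit{Finding a switch.} Let
\[
h=\min\left\{\left\lfloor\frac{(1-2\eta)t}{u+L}\right\rfloor,\ \lfloor2\omega x\rfloor\right\}.
\]
Then $h\to\infty$ and $h=o(|C|)$, and $C$ lies below $J$. Let $s_i$ be the sum of the $i$ smallest elements of $C$. The sets $B^*+s_i$, $1\le i\le h$, are pairwise disjoint subsets of $\Sigma(B)$. Call their elements \textit{points}.

Put $I=((1-\eta)t,t]$. Since $I-s_i\subseteq J$, Fact 1 shows that each of these sets has at least $(1-o(1))\delta\eta t$ points in $I$. Each has at most $\alpha(g/T+2)$ points in any interval of length $g$. So by Fact 2, only $o(\delta t)$ of its points in $I$ lie outside regular intervals. At most $\eta t/T+2$ regular intervals meet $I$. One of them, say $[p_j,p_{j+1})$, therefore contains at least $(1-o(1))hx$ points.

By (\ref{forbid}), no point lies in $[p_{j+1}-T,\,p_{j+1}-L]$. As $L=o(hx)$, at least $(1-o(1))hx$ points lie in the zone $[p_j,p_j+\omega T]$. This forces $h\le(\frac32+o(1))\omega x$. Hence $h$ is the first term of the minimum, and
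\begin{equation}\label{h}
h=(1-2\eta-o(1))\,t/u.
\end{equation}

Let $i$ be the largest index for which some point $b+s_i$, with $b\in B^*$, lies in the zone. Each index supplies at most $\alpha$ points to the zone, so $i\ge(1-o(1))h$. The rightmost point of the zone is $b'+s_{i'}$ with $i'\le i$. It exceeds $b+s_i$ by
\[
b'-(b+s_i-s_{i'})\in[0,\omega T],
\]
and by (\ref{forbid}) this is less than $L$. Therefore
\begin{equation}\label{drift}
(1-o(1))hx\le b+s_i-p_j\le\omega T.
\end{equation}

\smallskip\textit{Copying the switch.} Let $D=C_j$, and let $D'$ be the cluster of $b$. They are distinct, because $s_i>T$, and each has at least $x/2$ elements. Put
\[
S=\frac T{1-\theta}-T+L=(1+o(1))\theta T,\qquad N=\left\lceil\frac S{(1-\eta)(1+\beta)hx}\right\rceil.
\]
Then $Nh=O(\omega x)=o(\beta x)$. Form $N$ disjoint switches $(X,X')$ as follows. The set $X$ is one element of $D$. The set $X'$ consists of one element of $D'$ and $i$ of the $Nh$ largest elements of $C$.

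Each of these $Nh$ elements exceeds each of the $h$ smallest elements of $C$ by at least $(1-o(1))\beta x$ and by less than $L$. By (\ref{drift}), every step lies between $(1-\eta)(1+\beta)hx$ and $\omega T+(h+2)L<T/2$. Every cost is at most $t+L$. Applying (\ref{switch}) to $[L,T]\subseteq\Sigma(F)$, we obtain an interval of length at least $T-L+S=T/(1-\theta)$.

By Fact 3, there are two disjoint pairs of consecutive positions in $J$ that avoid $D$ and $D'$ and have differences in $(T,T/(1-\theta)]$. Use them as two more switches. The subset sums of the elements used so far now contain $[P,P+3T]$, where $P$ is an integer and, by (\ref{h}),
\begin{equation}\label{P}
P\le L+(N+2)(t+L)\le(1+O(\eta))\frac{\theta Tu}{(1+\beta)x}+O(t).
\end{equation}

\smallskip\textit{Expanding the interval.} Only six clusters in $J$ have been touched. Let $V$ be the union of the intervals $[p,p+T)$ over the positions $p\in(t/2,t]$ of untouched clusters. By (\ref{phi}), $V$ covers all but $o(t)$ of $(t/2,t]$. So for each integer $z\in[1.2t,1.8t]$ there is $v\in V$ with $z-v\in V$ and $|2v-z|\ge T$. This gives $z=p+p'+r$ with distinct unused positions $p,p'\in(t/2,t]$ and $0\le r<2T$. Hence the subset sums contain $[P+1.2t,\,P+1.8t]$.

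By Fact 1, at least $\delta t/5$ elements of $(t/4,t/2]$ are still unused. Adjoining them lengthens the interval by at least $\delta t^2/20$. This exceeds $2yxW$, because $t\ge yW^2\ge TW^2$. The left end $P+1.2t$ is at most $yxW$ by (\ref{P}). This proves the second statement.

The element $Z$ exceeds $t+L$, so it cannot lie in this interval. Since $Z\le yxW$, we get $Z<P+1.2t$. The first statement follows from (\ref{P}) and $t=o(Z)$. QED.

\subsection{Proof of (d)}

Lemma Three limits the sizes of the early clusters. The next lemma finds the best way to place them. Write $z_+=\max\{z,0\}$.

\medskip\noindent\textbf{Lemma Four.} Let $u_1\ge1$ and $u_{i+1}\ge u_i+1$. If $q>0$ and $Y\ge\max\{q,1\}$, then
\[
\sum_{u_i\le Y}\frac1{u_i}\min\left\{1,\left(\frac{2u_i}q-1\right)_+\right\}\le\log\frac{Y+1}q+\gamma.
\]
If the difference of the two sides tends to $0$ while $Y\to\infty$, then $q\to1$ and $u_1\to1$.

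\medskip\noindent\textbf{Proof of Lemma Four.} Let $\psi=\Gamma'/\Gamma$. Recall that $\psi(z+1)=\psi(z)+1/z$, that $\psi(1)=-\gamma$, and that $\log z-\psi(z)$ decreases strictly to $0$. If $q\le1$, the sum is at most $\log(Y+1)+\gamma$. The inequality then holds with at least $\log(1/q)$ to spare.

Let $q>1$. Let $\nu$ be the least $u_i\ge q$ if there is one below $q+1$, and put $\nu=q+1$ otherwise. The terms with $u_i\ge q$ total at most $\log(Y+1)-\psi(\nu)$. The $j$th largest $u_i$ below $q$ is at most $\nu-j$. Hence the sum is at most $\log((Y+1)/q)+f(q,\nu)$, where
\[
f(q,\nu)=\log q-\psi(\nu)+\sum_{1\le j\le\nu-1}\left(\frac2q-\frac1{\nu-j}\right)_+.
\]
For $1\le q\le2$ we have $f(q,q)=\log q-\psi(q)$, which decreases from $\gamma$. For $q>2$,
\[
f(q,q)\le\log q-\psi(q)+\int_{q/2}^q\left(\frac2q-\frac1v\right)dv<(\log2-1+\gamma)+(1-\log2)=\gamma.
\]
Also $f(q,q)$ is continuous, with upper limit at most $1-\log2<\gamma$ at infinity. So it is bounded away from $\gamma$ on $[1+c,\infty)$ for each $c>0$.

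If $\nu<2$, then $f(q,\nu)\le f(q,q)$. If $\nu\ge2$, then $f(q,\nu)$ is a convex function of $1/q$ for $\nu-1\le q\le\nu$. Its endpoint values are $f(\nu-1,\nu)=f(\nu-1,\nu-1)$ and $f(\nu,\nu)$. In both cases $f(q,\nu)\le\gamma$, and near equality forces $q$ to be near $1$. Finally, the sum is at most $\log(Y+1)-\psi(u_1)$ when $u_1\le Y$, so near equality also forces $u_1$ to be near $1$. QED.

\medskip We now prove (\ref{goal}). Put
\[
u_i=\frac{p_i}T,\qquad Y=\frac{yW}T,\qquad q=(1-c\eta)\frac{2xZ}{\theta T^2},
\]
where $c$ is a sufficiently large absolute constant. By Lemma Three, a large cluster with $u_i\le Y$ satisfies $|C_i|/\alpha\le\min\{1,2u_i/q-1\}$. The clusters that are not large contribute $O(\delta\ell^{-1/2}\log\ell)=o(\delta)$ to the weight of $U\cap(0,yW]$.

Some large cluster has position at most $yW/2$. Otherwise (\ref{weight}) and (\ref{carrier}) would give $\rho(B)\le\delta(\ell-17\log\ell+O(1))$. Thus $q\le Y$, and Lemma Four applies.

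Use Lemma Four on $U\cap(0,yW]$, inequality (\ref{core}) on $(Y_1,Y_2]$, and (\ref{weight}) on $(yW,Y_1]$ and $(Y_2,Z]$. There are no further positions in $U$. By (\ref{carrier}),
\begin{align}
\frac{\rho(B)}\delta&\le\left(\log\frac{yW}{Tq}+\gamma\right)+\log\frac{Y_1}{yW}+\left(\log\frac{Y_2}{Y_1}-\theta\ell\right)+\log\frac Z{Y_2}+o(1)\nonumber\\
&=\ell-\log\ell+\gamma+\log\frac34+\bigl(\log(\theta\ell)-\theta\ell\bigr)+O(\eta)+o(1).\label{total}
\end{align}
Since $\log z-z\le-1$ and $\eta$ is arbitrary, (\ref{goal}) follows. This proves (i).

For (ii), the loss in (\ref{block}) shows that $A\cap[1,T]=\{x,\ldots,2x\}$. Each estimate leading to (\ref{total}) must be sharp to within $O(\eta)+o(1)$, as must $\log(\theta\ell)-\theta\ell\le-1$. So $\theta\ell$, $q$ and $u_1$ are as close to $1$ as we please, once $\eta$ is small and $x$ is large. Neither $p_1$ nor $Z$ depends on $\eta$. Hence
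\[
p_1\sim T\sim\frac32x^2,\qquad Z\sim\frac{T^2}{2x\ell}\sim\frac{9x^3}{8\ell}.
\]
Sharpness on $(Y_2,Z]$, together with $Y_2=o(Z)$, gives $\int_0^Z(1-\varphi)=o(Z)$. The elements of $B$ below $Z+L$ therefore number $(1+o(1))\delta Z\sim3x^2/(4\ell)$. Those above $t+L$ have sum $(1+o(1))\delta Z^2/2\sim27x^5/(64\ell^2)$.

Adjoin the latter elements to the interval in Lemma Three. Every integer from $yxW$ to $(\frac{27}{64}-o(1))x^5/\ell^2$ is then a sum of distinct elements below $Z+L$. By the definition of $Z$, there is no element in $[Z+L,\,yxW]$. This completes the proof of (ii).

\subsection{Proof of (e)}

We use two known results. The first is Green's removal lemma \cite[Theorem 1.5]{Gr}, whose proof is effective. Given $k\ge3$ and $\varepsilon'>0$, one can compute $\delta'>0$ with the following property. If subsets $A_1,\ldots,A_k$ of an abelian group of order $n$ have at most $\delta'n^{k-1}$ solutions to $a_1+\cdots+a_k=0$, then all solutions can be destroyed by deleting at most $\varepsilon'n$ elements from each set. The second is that one can decide whether a finite system of linear equations and inequalities with integer coefficients has an integer solution \cite{Sc}.

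By Lemma One, we can compute an integer $M\ge x$ such that every sum-free $A\subseteq[x,\infty)$ has a subset $F\cup B$ with
\[
F\subseteq[1,M],\qquad B\subseteq(y,My],\qquad\rho(F\cup B)\ge\rho(A)-\varepsilon/3
\]
for some integer $y$. It suffices to replace $B$ by a set in a computably bounded range, at a further cost of $\varepsilon/3$. We may assume that $y$ exceeds any computable bound, and in particular that $y>M^2$.

Let $\zeta>0$ be small in terms of $M$ and $\varepsilon$. Implied constants now depend only on $M$ and are computable. Put $p=8M^2y$ and $a=1/(8M^2)$, and regard $B\subseteq(ap,Map]$ as a subset of $\mathbb Z/p\mathbb Z$. Write $e(z)=e^{2\pi iz}$, let $\|z\|$ be the distance from $z$ to the nearest integer, and define
\[
\hat f(k)=\frac1p\sum_nf(n)e(-kn/p),\qquad\tau_{r,\sigma}(f)=\sum_k\overline{\hat f(k)}^{\,r}\hat f(k)\,e(k\sigma/p).
\]
Here $2\le r\le4M$ and $\sigma\in\Sigma(F)\subseteq[0,M^2]$. The number of solutions of $b_1+\cdots+b_r+\sigma\equiv b$ in $B$ is $p^r\tau_{r,\sigma}(1_B)$. Each is a solution in integers, so it has a repeated summand. Hence $\tau_{r,\sigma}(1_B)=O(1/p)$. By Parseval's identity, functions of mean square at most $1$ satisfy
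\begin{equation}\label{count}
\tau_{r,\sigma}(f)-\tau_{r,\sigma}(g)=O(\|\hat f-\hat g\|_\infty).
\end{equation}

We also need a kernel. Given $d$ and $0<\xi<1/2$, we can compute $R$ such that $\Phi(z)=\prod_{j=1}^d\cos^{2R}(\pi z_j)$ satisfies
\begin{equation}\label{kernel}
\frac1p\sum_{n=0}^{p-1}\Phi(n\mathbf k/p)\ge\xi^{-1}\cos^{2R}(\pi\xi)\qquad\text{for all }p\text{ and }\mathbf k\in\mathbb Z^d.
\end{equation}
Indeed, choose an integer $Q>2$ with $\cos^d(\pi/Q)>\cos(\pi\xi)$. By pigeonhole, a proportion at least $Q^{-d}$ of all $n$ have $\|nk_j/p\|\le1/Q$ for every $j$. Now take $R$ large.

\smallskip\textit{Smoothing.} At most $\zeta^{-2}$ frequencies have $|\widehat{1_B}(k)|\ge\zeta$. Let $\mathbf k$ list them. Take $\xi=\zeta$, and let $\mu$ be the probability measure proportional to $\Phi(n\mathbf k/p)$. By (\ref{kernel}), the set of $n$ for which some coordinate has $\|nk/p\|>\zeta$ has measure at most $\zeta$. Thus $f=1_B*\mu$ satisfies $\|\hat f-\widehat{1_B}\|_\infty=O(\zeta)$. Since $\Phi$ is a trigonometric polynomial,
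\[
f(n)=\sum_{j=1}^Dc_j\,e(k_jn/p),\qquad|c_j|\le1,
\]
with distinct $k_j\in[0,p)$ and with $D\ge1$ bounded computably in terms of $\zeta$.

\smallskip\textit{Changing the modulus.} Put $k_0=k_0'=1$ and $m=\lceil M^2/\zeta\rceil$. Let the integer $H$ be at least $Dm/\zeta$, and at least the value of $R$ belonging to $d=D+1$ and $\xi=\zeta/D$. Let $p_0$ be large in terms of $M$, $m$ and $\zeta$.

We seek integers $p'\ge p_0$ and $k_1',\ldots,k_D'$ with the following property. For each $v\in\mathbb Z^{D+1}$ with all $|v_j|\le H$, the numbers $\sum v_jk_j/p$ and $\sum v_jk_j'/p'$ either are the same integer or lie strictly between the same two consecutive integers.

These conditions form a linear system in $p',k_1',\ldots,k_D'$, taken from a computable finite list. The system is solvable, since we may assume $p\ge p_0$ and take $p,k_1,\ldots,k_D$. By testing every system on the list, we compute a bound within which each solvable one has a solution. Fix such a solution, and define $f'(n)=\sum_{j=1}^Dc_je(k_j'n/p')$ on $\mathbb Z/p'\mathbb Z$.

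The $k_j'$ with $j\ge1$ are distinct modulo $p'$, and $|k_j/p-k_j'/p'|<1/H$. Hence
\begin{equation}\label{match}
\tau_{r,\sigma}(f')=\tau_{r,\sigma}(f)+O(\zeta),\qquad\widehat{f'}(k)=\hat f(k)\ \text{ for }|k|\le H,
\end{equation}
the second identity because $k_0=k_0'=1$.

Moreover, for each $n'$ there is an $n$ with
\begin{equation}\label{close}
\|k_jn/p-k_j'n'/p'\|\le\zeta/D\qquad\text{for }0\le j\le D.
\end{equation}
To see this, let $\mathbf k=(k_0,\ldots,k_D)$, define $\mathbf k'$ likewise, and take $\Phi$ for $d=D+1$ and $\xi=\zeta/D$. Average $\Phi(n\mathbf k/p-n'\mathbf k'/p')$ over $n$. Only the frequencies $v$ with $v\cdot\mathbf k\equiv0\pmod p$ survive, and these have $v\cdot\mathbf k'\equiv0\pmod{p'}$. So the average does not depend on $n'$. By (\ref{kernel}), it exceeds $\cos^{2R}(\pi\xi)$, which gives (\ref{close}).

\smallskip\textit{Copying.} Cut $[0,p')$ into blocks of $m$ consecutive integers, the last possibly shorter. For the block starting at $n'$, choose $n$ as in (\ref{close}), and draw $s$ from $\mu$, independently for different blocks. Put the element $n'+i$ of the block into $B'$ if and only if $n+i-s\in B$ modulo $p$. This happens with probability $f(n+i)=f'(n'+i)+O(\zeta)$.

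By Hoeffding's inequality, a given Fourier coefficient of $1_{B'}$ differs from its mean by more than $\zeta$ with probability at most $4\exp(-c\zeta^2p'/m)$, for an absolute $c>0$. As $p'\ge p_0$, some outcome has $\|\widehat{1_{B'}}-\widehat{f'}\|_\infty=O(\zeta)$. By (\ref{count}) and (\ref{match}), $\tau_{r,\sigma}(1_{B'})=O(\zeta)$.

Fix an explicit $C^2$ function $\Psi$ on $\mathbb R/\mathbb Z$, supported in $[a/2,2Ma]$, with $0\le\Psi(z)\le1/z$ there and $\Psi(z)=1/z$ on $[a,Ma]$. Its Fourier coefficients are $O(1/(1+k^2))$. So (\ref{match}) gives
\[
\frac1{p'}\sum_{n\in B'}\Psi(n/p')=\frac1p\sum_{n\in B}\Psi(n/p)+O(\zeta)=\rho(B)+O(\zeta).
\]
Therefore $B''=B'\cap[ap'/2,\,2Map']$ has $\rho(B'')\ge\rho(B)-O(\zeta)$.

\smallskip\textit{Cleaning.} Delete from $B''$ whatever lies among the last $M^2$ integers of a block, at a cost of $O(\zeta)$. Each block is copied from $B$, so no two remaining elements differ by a positive member of $\Sigma(F)$.

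Next apply the removal lemma to each of the $O(1)$ equations $b_1+\cdots+b_r+\sigma=b$ with $2\le r\le4M$. A deleted element costs at most $2/(ap')$. If $\zeta$ is computably small, the total cost of replacing $B$ is thus at most $\varepsilon/3$.

Sums of more than $4M$ remaining elements are too large to matter, and every remaining element exceeds $M^2$. The remaining elements together with $F$ therefore form a sum-free subset of $[x,p']$, with reciprocal sum at least $\rho(A)-2\varepsilon/3$. Since $p'$ is computably bounded, (iii) follows.

\section{Closing Words}

Continuing $1,2,4,8$ by an arithmetic progression is an idea of Levine and O'Sullivan \cite{LOS}. Abbott \cite{Ab} refined it by appending a second piece of the progression, and our example for (iv) uses sixteen such pieces. Other constructions of sum-free sets by blocks appear in \cite{DEM}.

Long progressions of subset sums are a familiar tool; see \cite{LS} for sum-free sets and \cite{SV} in general. What (i) requires in addition is the point at which the interval of sums begins, with its sharp constant, and this is the content of Lemma Three. The transfer between moduli in Section 2.6 follows ideas of Croot \cite{Cr} and of Candela and Sisask \cite{CS}.

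We have not found the value of $\lambda$ or lowered the bound $2.8570$, and the algorithm in (iii) is far too slow to run. Nor do we prove that the supremum is attained. Riblet and Schehr \cite{RS} remark that a maximizer exists by compactness. That argument needs $\rho$ to be continuous on sum-free sets in the product topology, and the sets $\{y,\ldots,2y\}$, which converge to the empty set, show that it is not.

In the construction for (i), the second block consists of translates of the first block with its last element removed. Finch \cite{Fi} asked for further maximization problems with self-generating solutions. Is the third block of a nearly optimal set built from the second in a similar way, and does the pattern continue?

\end{document}
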